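# Which Kernels Give Nearly Parametric Rates for Location-Scale Mixtures?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study location-scale mixtures of a known kernel $K$ in which location and scale are independent and have compactly supported distributions. For every $K$ with a finite absolute moment of some positive order, we compute the critical exponent $\kappa_K\in[1/2,\infty]$ such that the Hellinger rate $n^{-1/2}(\log n)^\kappa$ is attainable for $\kappa>\kappa_K$ and unattainable for $\kappa<\kappa_K$. The exponent is finite exactly when $K$ is super-smooth and its Mellin transforms have sparse level sets. The same condition is necessary and sufficient for a Dirichlet process posterior, with the usual base measures, to contract at a nearly parametric rate. Super-smoothness alone is not enough: for the band-limited Fejér kernel, the minimax Hellinger rate is $n^{-1/3}$ up to logarithmic factors. For some band-limited kernels with heavier tails, nearly parametric rates fail in the $L^1$-norm as well.

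## 1 Introduction

Suppose that a density $f_0$ on $\mathbb R$, known to be a location-scale mixture of a kernel $K$, is to be estimated from a sample of size $n$. For some kernels the error can be made *nearly parametric*, that is, of order $n^{-1/2}(\log n)^\kappa$ for a finite $\kappa$. Ghosal and van der Vaart [5] proved this for the Gaussian kernel. Scricciolo [12] treated symmetric unimodal super-smooth kernels when the true scale is a single number. Scricciolo [13] then placed independent Dirichlet process priors on the distributions of location and scale, and obtained a nearly parametric rate for symmetric stable kernels. That paper attributes the rate to the fast decay of the Fourier transform of $K$, regardless of the tails of $K$. Work on the precise logarithmic factor has concentrated on Gaussian location mixtures, see Kim [7] and Jia et al. [6]. We know of no characterization of the kernels that admit a nearly parametric rate, and of no formula for the power of the logarithm for a general kernel.

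We give both for the model of [13] with compactly supported mixing distributions, assuming only that $K$ has an absolute moment of some positive order. Theorem 1 expresses the critical power of $\log n$ in Hellinger distance through the Fourier and Mellin transforms of $K$. Theorem 2 shows that, for the usual base measures, the Dirichlet process posterior loses at most one further power of $\log n$. The Bayes estimator loses none, outside a set of sample sizes of logarithmic density zero.

It follows that super-smoothness is necessary but not sufficient. A dilation displaces a feature of $K$ located at $x$ by an amount proportional to $x$. Ripples in a polynomial tail, however smooth, therefore carry fine details of the scale distribution into the density. Theorem 3 finds the worst Hellinger rate, up to logarithms, among super-smooth kernels bounded by a multiple of $|x|^{-p}$: it is $n^{-p/(2p+2)}$. Thus the theorem of [13] for stable laws does not extend to all super-smooth kernels.

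Several tools are borrowed. Moment matching comes from [5], the stick-breaking sieve from Shen et al. [14], and the use of cumulative risk from Barron [1]. Links between local entropy, global entropy and risk go back to Le Cam [8], Birgé [2] and Yang and Barron [17]. Compton et al. [3] recently bounded the local Hellinger entropy of the convex hull of finitely many densities; we need a bound of this kind for a non-convex, bilinear family. Rebafka and Roueff [11] used Mellin transforms in lower bounds for estimating the mixing density. The random quadrature in Theorem 3 is a variant of the stratified form of Maurey's method, see Makovoz [9]. Sect. 2 contains the results, and four auxiliary lemmas are proved in the Appendix.

## 2 Main Results

Fix $a>0$ and $0<s<S<\infty$. For a density $K$, let $K_\sigma:=\sigma^{-1}K(\cdot/\sigma)$ and $f_{F,G}:=\int (F*K_\sigma)\,\mathrm dG(\sigma)$. The observations $X_1,\dots,X_n$ are i.i.d. from a member $f_0$ of

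$$\mathscr F_K:=\{f_{F,G}:\ F([-a,a])=G([s,S])=1\}.$$

We write $d_{\rm H}(f,g):=\|\sqrt f-\sqrt g\|_2$ and $\Phi_k(t):=\int e^{itx}k(x)\,\mathrm dx$, with the same notation for measures. Constants $c,C$ may change from line to line and do not depend on $n$, $L$ or $f_0$. The kernel is *super-smooth* if $|\Phi_K(t)|\lesssim e^{-c|t|^\rho}$ for some $c,\rho>0$. Fourier inversion then shows that $K$ is bounded and that, for some $b\ge2$,

$$\|K^{(q)}\|_\infty\le (Cq^b)^q,\qquad q\ge1. \tag{1}$$

The prior $\Pi$ is the law of $f_{F,G}$ when $F$ and $G$ are independent Dirichlet processes with finite base measures $\alpha$ on $\mathbb R$ and $\beta$ on $(0,\infty)$. Put $\Lambda_n:=\int\prod_{i\le n}(f/f_0)(X_i)\,\mathrm d\Pi(f)$. There are two assumptions.

(A) $\int|x|^\eta K(x)\,\mathrm dx<\infty$ for some $0<\eta<1$.

(B) The measures $\alpha$ and $\beta$ have densities bounded away from zero on $[-a,a]$ and $[s,S]$, respectively. For some $\gamma>0$,
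$$\alpha(|\theta|>t)+\beta(\sigma>t)+\beta(\sigma<1/t)\lesssim e^{-t^\gamma}\qquad\text{as }t\to\infty.$$

The Mellin transforms of the two halves of $K$ are

$$M_\pm(t):=\int_0^\infty x^{it}K(\pm x)\,\mathrm dx=\Phi_{k_\pm}(t),\qquad k_\pm(u):=e^uK(\pm e^u).$$

For $L\ge1$, let $T(L):=\max\{|t|:|\Phi_K(t)|\ge e^{-L}\}$. Let $N_\pm(L)$ be the number of intervals $[jL,(j+1)L]$, $j\in\mathbb Z$, that contain a point where $|M_\pm|\ge e^{-L}$, and let $N:=N_++N_-$. These quantities are finite by the Riemann–Lebesgue lemma. Define

$$\kappa_K:=\frac12\limsup_{L\to\infty}\frac{\log\{T(L)+L\,N(L)\}}{\log L}. \tag{2}$$

*Remark 1* Since $M_+(0)+M_-(0)=1$, we always have $N(L)\ge1$ and $\kappa_K\ge1/2$. If $K$ is a scale mixture of centered normal densities, then $|M_\pm(t)|\lesssim|\Gamma((1+it)/2)|\lesssim e^{-\pi|t|/4}$, so $N$ is bounded. Hence $\kappa_K=1/2$ for Gaussian and Student kernels, and $\kappa_K=\max\{1,1/r\}/2$ for the symmetric stable kernel of index $r$.

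**Theorem 1** *Let $K$ satisfy* (A).

(i) *For every finite $\kappa>\kappa_K$, there are estimators with $\sup_{f_0\in\mathscr F_K}\mathbb E_0\,d_{\rm H}^2(\hat f_n,f_0)\lesssim(\log n)^{2\kappa}/n$.*

(ii) *For every sequence of estimators, there is a fixed $f_0\in\mathscr F_K$ such that, for all $\kappa<\kappa_K$,*
$$\limsup_{n\to\infty}P_0\big(d_{\rm H}(\hat f_n,f_0)>n^{-1/2}(\log n)^\kappa\big)\ge1/2 .$$

*Proof* (i) We use the following form of the Le Cam–Birgé theorem [2, 8]. Suppose that, for all $f\in\mathscr F_K$ and $\delta\ge n^{-1/2}$, the ball $\{f'\in\mathscr F_K:d_{\rm H}(f',f)\le2\delta\}$ is a union of at most $e^H$ sets of diameter at most $\delta/2$, where $H\ge1$. Then some estimator has squared Hellinger risk $\lesssim H/n$ on $\mathscr F_K$.

Fix $\kappa'\in(\kappa_K,\kappa)$. Take the spaces $U,V$ of Lemma 1 with $L=3\log n$, so that $d:=\dim U+\dim V\lesssim(\log n)^{2\kappa'}$. For a basis $(\phi_j)$ of $U$, choose $\dim U$ points $\theta_i$ that maximize $|\det(\phi_j(\theta_i))|$. By Cramer's rule, every $F$ agrees on $U$ with a signed measure $\sum_iu_i\delta_{\theta_i}$ having $|u_i|\le1$. Choose points $\sigma_j$ for $V$ in the same way. Replacing first $F$ and then $G$, we associate with each $f\in\mathscr F_K$ a function

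$$\bar f=\sum_{i,j}u_iv_jK_{\sigma_j}(\cdot-\theta_i),\qquad\|f-\bar f\|_1\le(1+d)^2e^{-L}\le n^{-2}, \tag{3}$$

for large $n$. These functions lie in a linear space $E$ of dimension $m\le d^2$.

Fix $f$ and $\delta$, and put $\Psi(w):=w^2/(f+|w|)$ and $Q(w):=\int\Psi(w)$, with $0/0=0$. The functional $Q$ is even, convex and 1-Lipschitz on $L^1$. For densities $f',f''$ and $w=f'-f''$,

$$Q(f'-f)\le4d_{\rm H}^2(f',f),\qquad d_{\rm H}^2(f',f'')\le5Q(w)+2d_{\rm H}(f',f)\sqrt{Q(w)}. \tag{4}$$

The first inequality follows from $f+|f'-f|\ge f\vee f'$. For the second, on $\{f'\ge f/4\}$ we have $(\sqrt{f'}-\sqrt{f''})^2\le w^2/(f'+f'')\le5\Psi(w)$. On the complement, use
$$(\sqrt{f'}-\sqrt{f''})^2\le|w|\le\Psi(w)+\sqrt{f\Psi(w)},\qquad f\le4(\sqrt f-\sqrt{f'})^2,$$
and the Cauchy–Schwarz inequality.

The set $B:=\{w\in E:Q(w)\le18\delta^2\}$ is a symmetric convex body, because $\|w\|_1-1\le Q(w)\le\|w\|_1$. If $d_{\rm H}(f',f)\le2\delta$, then $\bar f'-\bar f\in B$ by (3) and (4). If also $\bar f'-\bar f''\in\tau B$, where $1/n\le\tau\le1$, then $Q(f'-f'')\le20\tau\delta^2$. For a small absolute constant $\tau$, (4) then gives $d_{\rm H}(f',f'')\le\delta/2$.

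By Auerbach's lemma, $E$ has coordinates in which $B$ contains the unit $\ell^1$-ball and is contained in $[-1,1]^m$. Cut this cube into cells of side at most $\tau/m$, using $O(d^4)$ hyperplanes. Two points in one cell differ by an element of $\tau B$. Each coordinate of $\bar f'-\bar f$ is a polynomial of degree at most two in the $d$ coefficients $(u,v)$ of $\bar f'$. Any $P\ge d$ such polynomials take at most $(CP/d)^d$ sign vectors in $\{-,0,+\}^P$, see Warren [15] and Pollack and Roy [10]. So at most $e^{Cd\log d}$ cells are visited, and we may take $H=Cd\log d\lesssim(\log n)^{2\kappa}$.

(ii) For a compact interval $I$, let $\mathscr U_I$ be the set of densities $g$ on $I$ with $1/2\le|I|g\le3/2$. We use two kinds of submodel $\mathscr C\subset\mathscr F_K$.

- In a *location submodel*, $G$ is fixed and $F$ has a density $g\in\mathscr U_I$, with $I=[-a,a]$. Put $\mu(t):=\int\Phi_K(\sigma t)\,\mathrm dG(\sigma)$.
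- In the *scale submodel*, $F=\delta_0$ and $\log\sigma$ has a density $g\in\mathscr U_I$, with $I=[\log s,\log S]$. Put $\mu:=M_+$ or $\mu:=M_-$.

In both cases $\mathscr C$ is convex and the ratio of any two members is at most 3. It is closed in $L^1$, being a bounded linear image of a weakly compact subset of $L^2(I)$. The Fourier or Mellin transform sends the member indexed by $g$ to $\mu\Phi_g$, and is a contraction from $L^1$ to the supremum norm.

Suppose the assertion fails at every $f_0\in\mathscr C$. For positive rational $\kappa<\kappa_K$ and $n_0\in\mathbb N$, consider the set of $f_0\in\mathscr C$ for which the probability in (ii) is at most $1/2$ for all $n\ge n_0$. These sets cover $\mathscr C$. By Lemma 2, there is $\kappa<\kappa_K$ such that $\mathscr C$ is covered by $\exp(CL^{2\kappa+1})$ $L^1$-balls of radius $e^{-L}$, for all $L\ge1$. The same bound holds, in the supremum norm, for

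$$\mathscr B:=\{\mu\Phi_\psi:\ \psi:I\to\mathbb C,\ \|\psi\|_\infty\le1\}.$$

Indeed, the real and imaginary parts of $\psi$ each have the form $c_0+4(|I|g-1)$, with $|c_0|\le1$ and $g\in\mathscr U_I$.

Now suppose that points $t_1,\dots,t_d$ and functions $\psi_1,\dots,\psi_d$ on $I$ satisfy, for every $i$,

$$|\mu(t_i)|\ge e^{-4L},\quad\|\psi_i\|_\infty\le e^{4L},\quad|\Phi_{\psi_i}(t_i)|=1,\quad\sum_{j\ne i}|\Phi_{\psi_j}(t_i)|\le\tfrac12. \tag{5}$$

We claim that, for large $L$,

$$d\lesssim L^{2\kappa}. \tag{6}$$

By discarding points, it suffices to prove this when $d\le e^L$. The functions $\sum_jx_j\psi_j$, with $x\in e^{-6L}\{0,\dots,\lfloor e^L\rfloor\}^d$, give at least $e^{dL}$ elements of $\mathscr B$. These are $e^{-10L}/2$-separated, as one sees by evaluating at the $t_i$ for which $|x_i-x_i'|$ is largest. Thus $dL\lesssim L^{2\kappa+1}$, which is (6).

The value of (2) is attained by one of the three terms $T(L)$, $LN_+(L)$ and $LN_-(L)$. We choose the submodel accordingly.

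Suppose it is attained by $T$. For $j\ge1$, let $t_j:=\pi j/a$, and let $\sigma_j$ maximize $|\Phi_K(\sigma t_j)|$ over $[s,S]$, with maximum $\varphi_j$. Take i.i.d. uniform variables $W_j$ on $[0,1]$ and put $\tilde G:=\sum_jW_jj^{-2}\delta_{\sigma_j}$. Conditioning on all variables except $W_j$ gives
$$P\Big(\Big|\int\Phi_K(\sigma t_j)\,\mathrm d\tilde G(\sigma)\Big|<j^{-4}\varphi_j\Big)\le2j^{-2}.$$
By the Borel–Cantelli lemma, some normalized realization $G$ has $|\mu(t_j)|\ge j^{-4}\varphi_j/2$ for all large $j$. Use its location submodel, with $\psi_j(\theta):=a^{-1}\cos(t_j\theta)$, so that $\Phi_{\psi_j}(t_i)=\mathbf 1\{i=j\}$. If $T=T(L)$ is large, the number of indices with $T/S\le t_j\le T/s$ is of order $T$, and each has $\varphi_j\ge e^{-L}$. These indices satisfy (5) with $L+\log T$ in place of $L$. By (6), $T\lesssim(L+\log T)^{2\kappa}$, whence $T(L)\lesssim L^{2\kappa}$. This contradicts $\kappa<\kappa_K$.

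Otherwise $T$ grows at most polynomially, so $K$ is super-smooth and bounded. By (A), $M_\pm$ are then bounded and analytic on $|\operatorname{Im}z|<\eta$. Use the scale submodel with the sign that attains (2). Lemma 3 provides (5) with $d\gtrsim LN_\pm(L)/\log L$. Hence $LN_\pm(L)\lesssim L^{2\kappa}\log L$, again a contradiction. ∎

The estimator in part (i) is not Bayesian. We next consider the posterior and its mean $\hat f_n^{\rm B}$, where $\hat f_0^{\rm B}$ is the prior mean. A set $\mathscr E\subset\mathbb N$ has *logarithmic density zero* if $\sum_{i\in\mathscr E,\,i\le n}1/i=o(\log n)$.

**Theorem 2** *Assume* (A) *and* (B), *and let $\kappa_K<\kappa<\infty$. Then, uniformly over $f_0\in\mathscr F_K$,*

$$\mathbb E_0\,\Pi\big(d_{\rm H}(f,f_0)>n^{-1/2}(\log n)^{\kappa+1}\mid X_1,\dots,X_n\big)\to0,\qquad\sum_{i<n}\mathbb E_0\,d_{\rm H}^2(\hat f_i^{\rm B},f_0)\lesssim(\log n)^{2\kappa+1}.$$

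*Moreover, $\mathbb E_0\,d_{\rm H}^2(\hat f_n^{\rm B},f_0)\le(\log n)^{2\kappa}/n$ for all $n$ outside a set of logarithmic density zero, which may depend on $f_0$.*

*Proof* Fix $\kappa'\in(\kappa_K,\kappa)$. By Lemma 1 and Carathéodory's theorem, $f_0$ is within $n^{-3}$ in $L^1$ of a mixture whose two mixing distributions have $O((\log n)^{2\kappa'})$ atoms. Let $B_n:=\{\|f-f_0\|_1\le2n^{-3}\}$. Lemma 4(a) gives $\Pi(B_n)\ge2e^{-H}$, with $H:=C(\log n)^{2\kappa'+1}$. The marginal density of the sample under $\Pi(\cdot\mid B_n)$ is within $2n^{-2}$ in $L^1$ of its true density. Therefore

$$P_0(\Lambda_n<e^{-H})\le4n^{-2},$$

and Lemma 4(b) proves the first assertion.

Let $R:=\sum_{i<n}d_{\rm H}^2(\hat f_i^{\rm B},f_0)\le2n$. We have $\Lambda_n=\prod_{i\le n}(\hat f_{i-1}^{\rm B}/f_0)(X_i)$ and $\int\sqrt{ff_0}\le e^{-d_{\rm H}^2(f,f_0)/2}$. Successive conditioning shows that $Z:=\Lambda_n^{1/2}e^{R/2}$ has mean at most one. On $\{\Lambda_n\ge e^{-H}\}$ we have $R\le H+2\log Z\le H+2Z$. Hence $\mathbb E_0R\le H+2+8/n$.

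Finally, for any $\zeta\in(0,1)$, the sum of $1/i$ over the exceptional $i\le n$ is at most $1+\zeta\log n+C(\zeta\log n)^{-2\kappa}(\log n)^{2\kappa'+1}$. Since $\zeta$ is arbitrary, this sum is $o(\log n)$. ∎

**Corollary 1** *Under* (A) *and* (B), *the following are equivalent.*

(a) *The posterior contracts at a nearly parametric Hellinger rate at every $f_0\in\mathscr F_K$.*

(b) *Some sequence of estimators converges in probability at a nearly parametric Hellinger rate at every $f_0\in\mathscr F_K$.*

(c) *$K$ is super-smooth and $N(L)$ grows at most polynomially.*

*In* (a) *and* (b) *the power of the logarithm may depend on $f_0$. If $\int_{|x|>R}K\lesssim e^{-R^\gamma}$ for some $\gamma>0$, these statements are equivalent to super-smoothness alone.*

*Proof* Condition (c) says that $\kappa_K<\infty$. Thus (b) implies (c) by Theorem 1, and (c) implies (a) by Theorem 2. To pass from (a) to (b), take the center of a nearly smallest ball with posterior mass at least $3/4$, as in [4].

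For the last claim, let $K$ be super-smooth and $R\ge1$. Take a cutoff $0\le\chi_R\le1$ that equals 1 on $[0,R]$, vanishes beyond $R+1$, and satisfies (1) uniformly in $R$. Integrating $\int_0^\infty x^{it}K(\pm x)\chi_R(x)\,\mathrm dx$ by parts $q$ times gives
$$|M_\pm(t)|\lesssim e^{-R^\gamma}+R\,(CRq^b/|t|)^q.$$
With $R=|t|^{1/3}$ and $q=\lfloor|t|^{1/(3b)}\rfloor$, this is $O(e^{-|t|^c})$ for some $c>0$. So $N$ grows at most polynomially. ∎

We now measure how much can be lost with polynomial tails. For $p>1$ and $\nu:=(p-1)/2$, define the density

$$K^{[p]}(x):=c_p\,|x|^{-2\nu}J_\nu(|x|)^2,$$

where $J_\nu$ is the Bessel function. Since $x^{-\nu}J_\nu(x)$ is a multiple of the Fourier transform of $(1-t^2)_+^{\nu-1/2}$, the transform of $K^{[p]}$ vanishes outside $[-2,2]$. Also,

$$K^{[p]}(x)=(c_p/\pi)\,x^{-p}\{1+\sin(2x-\nu\pi)+O(1/x)\}\qquad\text{as }x\to\infty. \tag{7}$$

The case $p=2$ is the Fejér kernel $\sin^2x/(\pi x^2)$.

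**Theorem 3** *Let $p>1$, $\varepsilon_n:=n^{-p/(2p+2)}$ and $\varepsilon_n':=n^{-(2p-1)/(2p+2)}$.*

(i) *Let $K$ be super-smooth with $K(x)\lesssim(1+|x|)^{-p}$, and assume* (B). *For some $C$, the posterior contracts at the Hellinger rate $\varepsilon_n(\log n)^C$, and some estimator has $L^1$-error at most $(\varepsilon_n'\vee n^{-1/2})(\log n)^C$ with probability tending to one. Both statements are uniform over $\mathscr F_K$.*

(ii) *Let $K=K^{[p]}$. For some $c>0$ and all large $n$, every estimator satisfies*
$$\sup_{f_0\in\mathscr F_K}P_0\big(d_{\rm H}(\hat f_n,f_0)\ge c\varepsilon_n\big)\ge1/2.$$
*For every sequence of estimators and every $r_n\to0$, there is a fixed $f_0\in\mathscr F_K$ with $\limsup_nP_0(d_{\rm H}(\hat f_n,f_0)>r_n\varepsilon_n)\ge1/2$. Both statements also hold for the $L^1$-distance, with $\varepsilon_n'$ in place of $\varepsilon_n$.*

*Proof* (i) Changing $f_0$ by $n^{-2}$ in $L^1$ changes the law of the sample by at most $1/n$. By Lemma 1(a) and the $L^1$-continuity of $\sigma\mapsto K_\sigma$, we may therefore assume that $f_0=f_{F_0,G_0}$, where $F_0$ has at most $(\log n)^C$ atoms and $G_0$ has finitely many. For a suitable constant $A$, with probability tending to one uniformly,

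$$|X_i|\le n^A\quad\text{and}\quad f_0(X_i)\ge n^{-A},\qquad i\le n. \tag{8}$$

Put $m:=\lceil n^{1/(p+1)}\rceil$ and $q:=\lceil2\log n\rceil$. Use the variable $v=1/\sigma$ and cut its range into $m$ equal intervals. Splitting the mass of heavy intervals into equal parts, write $G_0=\sum_{j\le2m}w_jG_j$, where $w_j\le1/m$ and each probability measure $G_j$ lives on one interval.

The measures on the support of $G_j$ that share its moments of orders $0,\dots,q-1$ in $v$ form a polytope, whose vertices have at most $q$ atoms. Hence $G_j$ is the mean of a random vertex $G_j'$. Choose these independently and set $G':=\sum_jw_jG_j'$ and $f':=f_{F_0,G'}$. Writing $\mathbb E'$ and $\operatorname{Var}'$ for this randomization, we have $\mathbb E'f'=f_0$.

By (1), the $q$-th derivative of $v\mapsto(F_0*K_{1/v})(x)$ is bounded by $(Cq^b(1+|x|))^q$. Taylor's formula gives $|f'(x)-f_0(x)|\le e^{-q}$ for $|x|\le R:=cm/q^b$. Thus $\operatorname{Var}'f'(x)\le2e^{-q}f_0(x)$ for these $x$. For every $x$, independence gives
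$$\operatorname{Var}'f'(x)\le m^{-1}f_0(x)\sup_{s\le\sigma\le S}(F_0*K_\sigma)(x)\lesssim m^{-1}f_0(x)(1+|x|)^{-p}.$$
Let $Y_i:=f'(X_i)/f_0(X_i)$ and $W:=\sum_i\operatorname{Var}'Y_i$. Then

$$\mathbb E_0W=n\int\frac{\operatorname{Var}'f'}{f_0}\lesssim nRe^{-q}+\frac{nR^{1-p}}m\lesssim m(\log n)^C. \tag{9}$$

Fix data satisfying (8) and a realization of $G'$. Let $\mathscr I:=\{i:Y_i<1/2\}$. For $i\in\mathscr I$, choose $\sigma_i\in[s,S]$ with $(F_0*K_{\sigma_i})(X_i)\ge f_0(X_i)$, and put
$$G'':=(1-|\mathscr I|n^{-2})\,G'+n^{-2}\sum_{i\in\mathscr I}\delta_{\sigma_i}.$$
The ratio $(f_{F_0,G''}/f_0)(X_i)$ is at least $n^{-2}$ for $i\in\mathscr I$, and at least $(1-1/n)Y_i$ otherwise. Lemma 4(a), applied to $(F_0,G'')$ with exponent $A+3$, yields
$$\log\Lambda_n\ge\sum_{i\notin\mathscr I}\log Y_i-C(mq+|\mathscr I|)\log n.$$
The quantity $(y-1)-(y-1)^2$ is at most $\log y$ for $y\ge1/2$, and is negative for $y<1/2$. Also $|\mathscr I|\le4\sum_i(Y_i-1)^2$. Averaging over $G'$, we obtain $\log\Lambda_n\ge-C(mq+W)\log n$. By (9), Markov's inequality and Lemma 4(b), the posterior contracts at rate $(m/n)^{1/2}(\log n)^C$, as claimed.

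For the $L^1$-bound, on $|x|>m$ use the point estimator derived from the posterior in the proof of Corollary 1. If its Hellinger error is $h$, its $L^1$-error on this region is at most $h^2+2hP_0(|X_1|>m)^{1/2}\lesssim\varepsilon_n'(\log n)^C$.

On $|x|\le m$, use a kernel estimator based on a Schwartz function whose Fourier transform equals 1 on $[-1,1]$, with bandwidth $(C\log n)^{-1/\rho}$. Its bias is uniformly $O(n^{-2})$, and its variance at $x$ is $\lesssim n^{-1}(\log n)^{1/\rho}(1+|x|)^{-p}$. Its expected $L^1$-error on this region is therefore $\lesssim n^{-1/2}(1+m^{1-p/2})(\log n)^C$. Since $n^{-1/2}m^{1-p/2}\asymp\varepsilon_n'$, part (i) follows.

(ii) For $0<\operatorname{Re}\zeta<p$, the Weber–Schafheitlin formula, see Watson [16], Sect. 13.41, states that
$$\int_0^\infty x^{-\zeta}J_\nu(x)^2\,\mathrm dx=\frac{\Gamma(\zeta)\,\Gamma(\nu+\frac{1-\zeta}2)}{2^\zeta\,\Gamma(\frac{1+\zeta}2)^2\,\Gamma(\nu+\frac{1+\zeta}2)}.$$
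This expression never vanishes there. By Stirling's formula, for each fixed $\lambda\in(-1,p-1)$,

$$\Big|\int_0^\infty x^{\lambda+it}K^{[p]}(x)\,\mathrm dx\Big|\asymp(1+|t|)^{\lambda+1/2-p},\qquad t\in\mathbb R. \tag{10}$$

We work in the scale submodel $\mathscr C$ from the proof of Theorem 1. Its members are comparable to $|x|^{-1}\int_{|x|/S}^{|x|/s}K$, and hence to $(1+|x|)^{-p}$ by (7). On $\mathscr C$, both $d_{\rm H}^2(f,f')$ and the Kullback–Leibler divergence are thus comparable to $\int(f-f')^2(1+|x|^p)\,\mathrm dx$.

Fix an integer $l\ge p$ and a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi^{(l)}|\le1/(2|I|)$. For $m\ge1$, $h:=|I|/m$ and $\xi\in\mathbb R^m$, define
$$b_\xi(v):=\sum_{j=1}^m\xi_j\,\chi\Big(\frac{v-\log s}h-j+1\Big),\qquad g_\xi:=h^lb_\xi^{(l)},\qquad y_\xi:=g_\xi*k_+.$$
For $\omega\in\{-1,1\}^m$, the density $|I|^{-1}+g_\omega$ indexes some $f_\omega\in\mathscr C$. With $\xi=\omega-\omega'$, the substitution $|x|=e^u$ gives

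$$\|f_\omega-f_{\omega'}\|_1=2\|y_\xi\|_1,\qquad d_{\rm H}^2(f_\omega,f_{\omega'})\asymp\int y_\xi(u)^2\,(e^{-u}+e^{(p-1)u})\,\mathrm du. \tag{11}$$

We claim that, for $\lambda\in\{-1/2,\,0,\,(p-1)/2\}$,

$$\int e^{2\lambda u}y_\xi(u)^2\,\mathrm du\asymp m^{2\lambda-2p}\,|\xi|^2, \tag{12}$$

where $|\xi|$ is the Euclidean norm. Put $r:=p-\lambda-1/2\in(0,l]$, $z:=\lambda+it$ and $\tilde g(z):=\int e^{zv}g(v)\,\mathrm dv$. By Plancherel's theorem and (10), the left side is comparable to $\int(1+t^2)^{-r}|\tilde g_\xi(z)|^2\,\mathrm dt$. The squared $L^2$-norms of $b_\xi$, $g_\xi$ and $hg_\xi'$ are all comparable to $|\xi|^2/m$. The upper bound in (12) follows from $\tilde g_\xi=(-hz)^l\tilde b_\xi$ and
$$(1+t^2)^{-r}|hz|^{2l}\lesssim h^{2r}(1+|hz|^{2l}).$$
For the lower bound, $1+t^2$ has mean $O(m^2)$ under the density proportional to $|\tilde g_\xi(z)|^2$. Jensen's inequality then shows that $(1+t^2)^{-r}$ has mean $\gtrsim m^{-2r}$.

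Let $y$ denote $y_\xi$ for the first unit vector. Applying the upper bound in (12) to $\chi$ and to $\chi'$ gives $\|y\|_2\lesssim m^{-p}$ and $\|y'\|_2\lesssim m^{1-p}$. The function $\Sigma(u):=\sum_{j=0}^{m-1}y(u-jh)^2$ satisfies
$$\|\Sigma\|_1\lesssim m^{1-2p},\qquad\|\Sigma\|_\infty\le h^{-1}\|y\|_2^2+2\|y\|_2\|y'\|_2\lesssim m^{1-2p}.$$
For uniformly random $\omega$, we get $\mathbb E\|y_\omega\|_4^4\le3\int\Sigma^2\lesssim m^{2-4p}$. So at least half of the sign vectors have $\|y_\omega\|_4\lesssim m^{1/2-p}$.

A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. We can therefore select at least $e^{m/8}/2$ of these vectors with pairwise distances exceeding $m/4$. For any two of them, (11), (12) and Hölder's inequality $\|y_\xi\|_1\ge\|y_\xi\|_2^3/\|y_\xi\|_4^2$ give

$$d_{\rm H}^2(f_\omega,f_{\omega'})\asymp m^{-p},\qquad\|f_\omega-f_{\omega'}\|_1\gtrsim m^{1/2-p}.$$

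Take $m=\lceil Cn^{1/(p+1)}\rceil$ with $C$ large. By Fano's inequality, every rule for identifying $\omega$ has maximal error probability above $3/4$ for large $n$. This proves both minimax bounds.

Suppose finally that, for one of the two losses, no fixed $f_0$ has the stated property. By Lemma 2(a), there is a set $\mathscr A\subset\mathscr C$ on which the probability in question is at most $1/2$ for all $n\ge n_0$, and whose closure contains $(1-\tau)f_*+\tau\mathscr C$. Replace each $f_\omega$ by a member of $\mathscr A$ sufficiently close to $(1-\tau)f_*+\tau f_\omega$. The divergences and separations keep their orders, so Fano's inequality contradicts $r_n\to0$. ∎

*Remark 2* For the Fejér kernel, the minimax Hellinger rate is $n^{-1/3}$ up to logarithms, although a nearly parametric rate is attainable in $L^1$. For $K^{[p]}$ with $1<p<2$, the minimax $L^1$-rate is $\varepsilon_n'$ up to logarithms, which is slower than $n^{-1/2}$ by a power of $n$. The $L^1$ upper bound is not claimed for the Bayes estimator.

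*Remark 3* Unimodality does not restore the nearly parametric Hellinger rate. For $p>1$, let $K(x)\propto\int_{|x|}^\infty yK^{[p+2]}(y)\,\mathrm dy$. This kernel is symmetric and strictly decreasing in $|x|$. It is band-limited because its derivative is, and $K(x)\sim c|x|^{-p}$ by (7). Integration by parts and (10) give $|M_\pm(t)|\asymp(1+|t|)^{-p-1/2}$, so $\kappa_K=\infty$.

## Appendix

The first lemma plays the role of Lemma 1 in Scricciolo [13]. In place of ordinary moments, it matches moments localized at the frequencies where the transform of the kernel is not small. Here $\|\lambda\|$ is the total variation norm of a signed measure.

**Lemma 1** *Assume* (A), *and let $T(L)\lesssim L^{2\kappa}$ for some $\kappa\ge1/2$. The following hold for large $L$.*

(a) *There is a space $U$ of continuous real functions on $[-a,a]$, containing the constants, with $\dim U\lesssim L^{2\kappa}$, such that $\sup_{s\le\sigma\le S}\|\lambda*K_\sigma\|_1\le e^{-L}\|\lambda\|$ whenever $\lambda$ annihilates $U$.*

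(b) *If also $LN(L)\lesssim L^{2\kappa}$, there is such a space $V$ on $[s,S]$, with $\|\int K_\sigma\,\mathrm d\lambda(\sigma)\|_1\le e^{-L}\|\lambda\|$ whenever $\lambda$ annihilates $V$.*

*Proof* Let $k$ satisfy $\int(1+|u|^\eta)|k(u)|\,\mathrm du\le C$. Suppose that, for each $L\ge1$, the set $\{|\Phi_k|\ge e^{-L}\}$ is covered by intervals $[jL,(j+1)L]$, $j\in\mathscr J_L$, with $L|\mathscr J_L|\lesssim L^{2\kappa}$. Let $\lambda$ be supported on $[-\ell,\ell]$ and annihilate the $O(L^{2\kappa})$ functions
$$u^re^{ijLu},\qquad j\in\mathscr J_L\cup\{0\},\quad0\le r<R:=\lceil(e^2\ell+1)L\rceil.$$
On the covering intervals, Taylor's formula gives $|\Phi_\lambda|\le\|\lambda\|(\ell L)^R/R!\le e^{-L}\|\lambda\|$. Moreover,
$$\int_{\{|\Phi_k|<e^{-L}\}}|\Phi_k|\lesssim\sum_{i\ge0}e^{-L-i}(L+i+1)^{2\kappa}\lesssim e^{-L/2}.$$
Fourier inversion yields $\|\lambda*k\|_\infty\lesssim e^{-L/2}\|\lambda\|$. Splitting the integral at $|u|=e^{L/4}$ gives $\|\lambda*k\|_1\lesssim e^{-\eta L/4}\|\lambda\|$. Replace $L$ by a constant multiple, and take real and imaginary parts of the functions above.

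For (a), use $k=K_\sigma$ and $\mathscr J_L=\{j:|j|\le1+T(L)/(sL)\}$, which serves all $\sigma\in[s,S]$. For (b), let $\tilde\lambda$ be the image of $\lambda$ under the logarithm. Then $\|\int K_\sigma\,\mathrm d\lambda\|_1=\sum_\pm\|\tilde\lambda*k_\pm\|_1$. The functions $k_\pm$ have the required moment because $K$ is bounded and satisfies (A). ∎

**Lemma 2** *Let $\mathscr C$ be a nonempty, convex, $L^1$-closed set of densities with $f\le3g$ for all $f,g\in\mathscr C$.*

(a) *If $\mathscr C$ is a countable union of sets, the closure of one of them contains $(1-\tau)f_*+\tau\mathscr C$ for some $f_*\in\mathscr C$ and $0<\tau\le1$.*

(b) *Let $\mathscr A\subset\mathscr C$ and $\kappa>0$. Suppose that $P_f(d_{\rm H}(\hat f_n,f)>n^{-1/2}(\log n)^\kappa)\le1/2$ for all $f\in\mathscr A$ and $n\ge n_0$. Then, for all $L\ge1$, $\mathscr A$ is covered by $\exp(CL^{2\kappa+1})$ $L^1$-balls of radius $e^{-L}$.*

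*Proof* By Baire's theorem, one of the closures contains a ball of $\mathscr C$. Let $f_*$ be its center. Part (a) follows by convexity.

For (b), put $\delta_i:=2^{-i}(\log4^i)^\kappa$, so that $\delta_{i-1}\le2\delta_i$. On $\mathscr C$, the Kullback–Leibler divergence is at most $8d_{\rm H}^2$. Apply Fano's inequality with $n=4^i\ge n_0$. A subset of $\mathscr A$ with Hellinger diameter at most $\Delta$ and pairwise distances above $2\delta_i$ has log-cardinality at most $16\cdot4^i\Delta^2+2\log2$.

For the first admissible $i$, take $\Delta=\sqrt2$ to obtain a finite cover by balls of radius $2\delta_i$. For later $i$, take $\Delta=4\delta_{i-1}$. The part of $\mathscr A$ in a ball of radius $2\delta_{i-1}$ is then covered by $\exp(Ci^{2\kappa})$ balls of radius $2\delta_i$. Multiplying these bounds covers $\mathscr A$ by $\exp(Ci^{2\kappa+1})$ balls of radius $2\delta_i$. Finally, $\|f-g\|_1\le2d_{\rm H}(f,g)$. ∎

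**Lemma 3** *Let $\mu$ be bounded and analytic on $|\operatorname{Im}z|<\eta$, with $\eta<1$, and let $I$ be a nondegenerate compact interval. Suppose that $B$ of the intervals $[jL,(j+1)L]$ contain a point where $|\mu|\ge e^{-L}$. If $L$ is large, then* (5) *can be satisfied with $d\gtrsim BL/\log L$.*

*Proof* Translating $I$ does not affect (5), so let $I=[-\ell,\ell]$. Put $q:=\lfloor L/\log L\rfloor$, $R:=\lceil4L\rceil$ and $y_0:=eR/\ell$. Since $y_0\lesssim L$, we can choose $\gtrsim B$ points $\tau_1<\tau_2<\cdots$, at least $y_0+1$ apart, with $|\mu(\tau_k)|\ge e^{-L}$.

Each interval $J_k:=[\tau_k-e^{-4}\eta,\tau_k+e^{-4}\eta]$ contains $q$ points $t_{k1},\dots,t_{kq}$ that are $1/L$-separated and satisfy $|\mu(t_{ki})|\ge e^{-4L}$. Otherwise the set $\{t\in J_k:|\mu(t)|\ge e^{-4L}\}$ would have measure at most $2q/L\le|J_k|/2$. By Cauchy's estimates, the Taylor polynomial $P$ of $\mu$ at $\tau_k$ of degree $\lceil L\rceil$ is within $Ce^{-4L}$ of $\mu$ on $J_k$. Remez's inequality states that
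$$\sup_J|P|\le(4|J|/|E|)^{\deg P}\sup_E|P|$$
for an interval $J$ and a measurable $E\subset J$. It would give $|\mu(\tau_k)|=|P(\tau_k)|\lesssim8^Le^{-4L}=o(e^{-L})$, a contradiction.

With $\operatorname{sinc}x:=(\sin x)/x$, define
$$\Phi_{\psi_{ki}}(t):=\operatorname{sinc}^R\Big(\frac{\ell(t-t_{ki})}R\Big)\prod_{j\ne i}\frac{t-t_{kj}}{t_{ki}-t_{kj}}.$$
This function equals 1 at $t_{ki}$ and vanishes at the other points chosen in $J_k$. Put $y=|t-t_{ki}|$. The product is bounded by $(L(1+y))^q$, and $(L(1+y_0))^q\le e^{3L}$ for large $L$. Hence $|\Phi_{\psi_{ki}}(t)|\le e^{3L}$ for $y\le y_0$. For $y\ge y_0$,
$$|\Phi_{\psi_{ki}}(t)|\le e^{3L}(y/y_0)^q\,e^{-R}(y_0/y)^R\le e^{-L}(y_0/y)^2.$$
By the Paley–Wiener theorem, $\psi_{ki}$ is supported on $I$, and Fourier inversion gives $\|\psi_{ki}\|_\infty\le e^{4L}$. Points of $J_k$ and $J_{k'}$ are at least $|k-k'|y_0$ apart. The last sum in (5) is therefore at most $2qe^{-L}\sum_{k\ge1}k^{-2}\le1/2$. ∎

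The last lemma records two standard estimates in a form that allows the kernel to have zeros.

**Lemma 4** *Let $K$ be super-smooth, and assume* (A) *and* (B). *The following hold for large $n$.*

(a) *Fix $A>0$. Let $f'=f_{F',G'}\in\mathscr F_K$, where $F'$ and $G'$ have at most $J\le n^2$ atoms in $[-a,a]$ and $[s,S]$. Then*
$$\Pi\big(\|f-f'\|_1\le n^{-A},\ \ f\ge f'-n^{-A}\text{ on }[-n^A,n^A]\big)\ge e^{-CJ\log n}.$$

(b) *For every density $f_0$ and $\log n\le H\le n$,*
$$\mathbb E_0\,\Pi\big(d_{\rm H}^2(f,f_0)>CH(\log n)/n\mid X_1,\dots,X_n\big)\le P_0(\Lambda_n<e^{-H})+3e^{-H}.$$

*Proof* Suppose that $|\theta|$, $\sigma$ and $1/\sigma$ are bounded by a fixed power of $n$. By (1), the first derivatives of $K_\sigma(x-\theta)$ in $(\theta,\sigma)$ are bounded by a polynomial in $n$ and $|x|$. By (A), the mass outside $[-n^C,n^C]$ is below any prescribed power of $1/n$ if $C$ is large. So perturbing $(\theta,\sigma)$ by a sufficiently high power of $1/n$ changes the kernel by less than any prescribed power, both in $L^1$ and uniformly on $[-n^A,n^A]$.

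Use the stick-breaking representation $F=\sum_jV_j\prod_{i<j}(1-V_i)\,\delta_{\theta_j}$, with $V_j$ i.i.d. Beta$(1,\alpha(\mathbb R))$ and $\theta_j$ i.i.d. $\alpha/\alpha(\mathbb R)$, and likewise for $G$.

(a) Write $F'$ and $G'$ in the same form, with last stick equal to 1. With probability at least $(c\zeta)^{CJ}$, all corresponding sticks and atoms differ by at most $\zeta$. The weight sequences then differ by at most $2J\zeta$ in $\ell^1$. Take $\zeta$ to be a high power of $1/n$.

(b) Let $J:=\lceil C_1H\rceil$. Define a sieve by two requirements on each of $F$ and $G$: the first $J$ atoms satisfy $|\theta|,\sigma,1/\sigma\le n^{2/\gamma}$, and the remaining weight is at most $1/n$. The variable $-\sum_{j\le J}\log(1-V_j)$ has a Gamma distribution with shape $J$ and rate $\alpha(\mathbb R)$. It falls below $\log n$ with probability at most $(e\,\alpha(\mathbb R)\log n/J)^J$. For large $C_1$, the complement of the sieve thus has prior mass at most $2e^{-J}+CJe^{-n^2}\le e^{-2H}$.

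Discretizing weights and atoms covers the sieve by $\mathscr N\le e^{CJ\log n}$ Hellinger balls of radius $O(n^{-1/2})$. Take $\varepsilon^2=C_2H(\log n)/n$. The Le Cam–Birgé tests, see [4], Sect. 7, give a test of $f_0$ against the sieve elements farther than $\varepsilon$, with both error probabilities at most $\mathscr Ne^{-cn\varepsilon^2}$. This is at most $e^{-2H}$ if $C_2$ is large. By Bayes' formula and Fubini's theorem, the expected posterior mass in (b) is at most $e^{-2H}+P_0(\Lambda_n<e^{-H})+e^H\cdot2e^{-2H}$. ∎
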